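# Stepsizes between the two Barzilai–Borwein stepsizes attain the optimal complexity exponent for strictly convex quadratic minimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Many gradient methods choose each stepsize between the short and the long Barzilai–Borwein (BB) stepsizes. We show that, for strictly convex quadratic functions with condition number $\kappa$, the optimal complexity exponent under this restriction is $1/2$, as for the conjugate gradient method. For every $\gamma>0$ we construct a randomized method of this type which, after its initial step, reduces the gradient norm by a factor $\varepsilon$ in an expected $O(\kappa^{1/2+\gamma}\log(2/\varepsilon))$ iterations. The constant depends only on $\gamma$. The method uses one gradient per iteration and no information on the spectrum. The result is theoretical: it assumes exact arithmetic and does not count the scalar work spent on choosing the stepsizes.

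**Keywords** Barzilai–Borwein method · Adaptive stepsize · Iteration complexity · Gauss quadrature · Strictly convex quadratic minimization

## 1 Introduction

The gradient method of Barzilai and Borwein [1] is usually much faster than steepest descent, but its worst-case theory does not reflect this. For strictly convex quadratics, Raydan [2] proved convergence, Dai and Liao [3] proved R-linear convergence, and Li and Sun [4] obtained the factor $1-1/\kappa$. Yang and Yuan [5] showed that the worst asymptotic factor of either BB stepsize is $(\kappa-1)/(\kappa+1)$, exactly that of steepest descent. Superlinear convergence fails on an open set of problems in every dimension at least four [6].

A popular way to improve the method is to choose the stepsize adaptively in $[\alpha_k^{BB_2},\alpha_k^{BB_1}]$. Zhou et al. [7] switch between the endpoints. Liu, Liu and Dong [8] asked how information from previous iterates can be used to select a good point of this interval. They proposed a truncated quasi-Newton formula and observed that every choice in the interval converges on strictly convex quadratics. Dai et al. [9] proved R-linear convergence for the whole family, and Li and Huang [10] obtained the factor $1-1/\kappa$ for a broad class of rules. To our knowledge, no uniform iteration bound better than linear in $\kappa$ has been published for a rule confined to the interval.

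Without the restriction, the order $\sqrt\kappa$ is attained by Chebyshev stepsizes [11], and asymptotically by arcsine-distributed ones [12]. These need not lie in the BB interval, which may be so short that the step is practically forced. It is therefore not clear that the interval contains any sequence with a comparable rate.

In this paper we prove that it does, and that such a sequence can be found from previous stepsizes alone. For every $\gamma>0$, the resulting randomized method needs an expected $O(\kappa^{1/2+\gamma}\log(2/\varepsilon))$ iterations on every strictly convex quadratic, in exact arithmetic. No gradient method has an exponent below $1/2$.

Several of our tools are known. The description of gradient methods by measures goes back to Akaike [13]. Lemma 2.2 is a quantitative form of the induction over the spectrum in [2,3]. Aligning the gradient with an eigenvector by nearly doubled steps is related to [14]. Ritz values computed from past gradients are used as reciprocal stepsizes in [15,16]. We use the associated Gauss rule [17] to predict future iterations instead.

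Section 2 contains the notation and a stability estimate. Section 3 shows how to exploit two consecutive wide BB intervals. Section 4 shows that such intervals occur unless convergence is already fast, and deduces that good stepsizes exist. Section 5 presents the method and its complexity. The last section discusses the limitations.

## 2 Preliminaries

Consider

$$\min_x\ f(x)=\tfrac12(x-x^*)^TA(x-x^*),\tag{2.1}$$

where $A$ is symmetric positive definite with condition number $\kappa(A)$. Let $g_k=\nabla f(x_k)$ and $x_{k+1}=x_k-\alpha_kg_k$. The BB stepsizes are

$$\alpha_k^{BB_1}=\frac{g_{k-1}^Tg_{k-1}}{g_{k-1}^TAg_{k-1}},\qquad \alpha_k^{BB_2}=\frac{g_{k-1}^TAg_{k-1}}{g_{k-1}^TA^2g_{k-1}}.\tag{2.2}$$

We call the stepsizes *admissible* if $\alpha_k^{BB_2}\le\alpha_k\le\alpha_k^{BB_1}$ for all $k\ge1$.

**Notation.** In the analysis $A$ is scaled so that its spectrum lies in $[1,\kappa]$, where $\kappa$ is any upper bound on $\kappa(A)$. We call $\theta_k=1/\alpha_k$ the *shift*. The mass of a measure $\sigma$ is $|\sigma|$. Measures are nonnegative and, except for the equilibrium measure in Sect. 5, finitely supported.

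Let $\mu_k$ assign to each eigenvalue $\lambda$ the squared norm of the corresponding component of $g_k$, and let $\nu_k=\lambda\mu_k$. Step $k$ multiplies both measures by $(1-\lambda/\theta_k)^2$. Put

$$a(\nu)=\frac{|\nu|}{\int\lambda^{-1}d\nu},\qquad b(\nu)=\frac{\int\lambda\,d\nu}{|\nu|},$$

and write $a_k=a(\nu_k)$, $b_k=b(\nu_k)$, $N_k=|\nu_k|$. Admissibility means $a_{k-1}\le\theta_k\le b_{k-1}$. For $\theta\in[a(\nu),b(\nu)]$ we have

$$\int(1-\lambda/\theta)^2\lambda^{-1}d\nu\le\Big(\frac{b(\nu)}{a(\nu)}-1\Big)\int\lambda^{-1}d\nu,\tag{2.3}$$

because the left side is convex in $1/\theta$ and the inequality holds at both endpoints.

**Lemma 2.1** *Let $\ell_{-1}=0$, $\ell_0,\dots,\ell_n\ge0$ and $\ell_n>0$. Then some $j\in[0,n]$ satisfies $\ell_j>0$ and $\ell_{j-1}+\dots+\ell_n\le4\ell_j$.*

*Proof* Take the largest $j$ with $\ell_{j-1}\le2\ell_j$. Then $\ell_i<\ell_{i-1}/2$ for $j<i\le n$. □

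**Lemma 2.2** *Let $0\le u\le v$, $t>0$ and $0<c\le1$. Suppose that measures $\sigma_k$ on $[u,v]$ and shifts $\theta_k\in[t,2v]$ satisfy $\sigma_{k+1}\le(1-\lambda/\theta_k)^2\sigma_k$. Suppose also that for every $k\ge1$ some $k'\in\{k-1,k\}$ satisfies $\sigma_{k'}([0,1.5\theta_k])\ge c|\sigma_{k'}|$. Then*

$$|\sigma_k|\le\max(1,v/t)^p\Big(1-\frac u{2v}\Big)^k|\sigma_0|,\qquad p=80+10\log(1/c).$$

*In particular, $p\le100$ if $c=1/5$.*

*Proof* Put $F_k(x)=(1-u/(2v))^{-k}\sigma_k([0,x])$. We prove $F_k(x)\le\max(1,x/t)^p|\sigma_0|$ for all $k$, assuming this for all arguments up to $0.9x$.

Let $\ell_i=\log(x/\theta_i)$ if $\theta_i<0.6x$, and $\ell_i=0$ otherwise. Then $F_{i+1}(x)\le e^{4\ell_i}F_i(x)$. This proves the claim if $\ell_i=0$ for all $i<k$, and in particular for $x\le t$.

Otherwise apply Lemma 2.1 up to the last nonzero $\ell_i$ with $i<k$. If $j=0$, then $F_k(x)\le(x/t)^{16}|\sigma_0|$. If $j\ge1$, then

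$$F_k(x)\le c^{-1}e^{16\ell_j}F_{j'}(1.5\theta_j)\le c^{-1}e^{16\ell_j}(1.5e^{-\ell_j})^p(x/t)^p|\sigma_0|.$$

Since $e^{\ell_j}>5/3$, the coefficient is at most $c^{-1}(5/3)^{16}0.9^p\le1$. □

By Markov's inequality, Lemma 2.2 applies to the measures $\mu_k$. Hence admissible stepsizes satisfy

$$\|g_k\|^2\le\kappa^{100}\|g_j\|^2\qquad(k\ge j\ge1).\tag{2.4}$$

This also holds for $j=0$ if $\theta_0\in[1,\kappa]$.

## 3 Derivation of the stepsizes after two wide intervals

Fix $\gamma\in(0,0.01]$ and $K=\lceil1000/\gamma\rceil$. A constant $\zeta>0$, depending only on $\gamma$, will be chosen in Sect. 4. We use the tolerances

$$\delta'=(\log\kappa)^{-P},\qquad\eta=\delta'/\log\kappa,\qquad\delta=\eta^{10},\tag{3.1}$$

where $P\ge2$ is bounded in terms of $\gamma$. Throughout, $\kappa$ is sufficiently large in terms of $\gamma$, so powers of $1/\eta$ are negligible against powers of $\kappa^\zeta$. In Sects. 3 and 4 the constants in $O(\cdot)$ are absolute.

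We argue by induction on the largest eigenvalue. The lower part of the spectrum is disturbed by the steps spent on the upper part, so we need a version of the iteration which allows such disturbances.

**The game $\mathsf G(v,\delta)$.** Let $1\le v\le\kappa$. A nonzero measure $\nu_0$ on $[1,v]$, of mass $N_*$, and a shift $\theta_0\in[1,2v]$ are given. In round $k\ge1$ an opponent chooses a *base* $k'\in\{k-1,k\}$ and a measure $\tilde\nu$ on $[1,\kappa]$ with

$$\nu_{k'}\le\tilde\nu|_{[1,v]}\le(1+\delta)\nu_{k'},\qquad\tilde\nu((v,\kappa])\le\delta N_{k'}.\tag{3.2}$$

The player sees all measures and chooses $\theta_k\le2v$ in $[\tilde a,\tilde b]=[a(\tilde\nu),b(\tilde\nu)]$. In every round $k\ge0$ the opponent then chooses $h_k=\prod_i(1-\lambda/\xi_i)$ with $\xi_i>0$ and $\sum_iv/\xi_i\le\delta$. The next state is

$$\nu_{k+1}=(1-\lambda/\theta_k)^2h_k^2\,\nu_k.$$

The player wins as soon as $N_k\le N_*/2$. The actual iteration is the case $k'=k-1$, $\tilde\nu=\nu_{k-1}$, $h_k=1$.

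From (3.2) we obtain

$$\frac{a_{k'}}{1+\delta}\le\tilde a\le(1+2\delta)a_{k'},\qquad\tilde b\ge\frac{b_{k'}}{1+\delta}.\tag{3.3}$$

Lemma 2.2, applied to $\lambda^{-1}\nu_k$ with $u=t=1$, gives for every play

$$N_k\le\kappa^{101}\Big(1-\frac1{2v}\Big)^{k-j}N_j\qquad(k\ge j).\tag{3.4}$$

Statements about a play refer to the time before it is won. Thus $N_*/2<N_k\le\kappa^{101}N_*$.

**Lemma 3.1** *Let $1\le v'\le t\le v$, and suppose that the player can always win $\mathsf G(v',\delta')$ in $n'$ rounds. Suppose that, from some round of $\mathsf G(v,\delta)$ on, every round is of one of two kinds:*

- *a delegated round, which satisfies $\nu_{k'}((v',v])\le2\eta N_{k'}$;*
- *a round with $\theta_k\ge t$. At most $n''$ of these occur in a row, where $n''\ge1$ and $(n''+1)v'/t\le\eta$.*

*Then shifts in $[1,2v']$ can be chosen in the delegated rounds so that this situation lasts for $O(n'n''\log\kappa)$ rounds at most.*

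*Proof* Restrict the states at the delegated rounds to $[1,v']$. The other shifts and the opponent's roots between two delegated rounds together satisfy $\sum v'/\xi\le2\eta$. If the base of a delegated round is a non-delegated round, its restricted state exceeds the current one by a factor of at most $(1-2\eta)^{-2}$. Hence the restricted states form a play of $\mathsf G(v',\delta')$.

Win this game repeatedly, taking $\tilde a$ as the initial shift each time. After $O(\log\kappa)$ wins the restricted mass is at most $\kappa^{-3}N_*$. The base of the next delegated round would have total mass at most $2N_*/\kappa$, so $\mathsf G(v,\delta)$ is won by then. □

Two consecutive states form a *wide pair* if, for some $Z\ge\kappa^\zeta$, both satisfy

$$a\le v/Z^K,\qquad b\ge v/Z.$$

In the rest of this section the rounds are renumbered so that $\nu_{-1},\nu_0$ is a wide pair. Put

$$u=2a_0,\qquad z=v/Z^3,\qquad R_k=u\int_{[1,u]}\lambda^{-1}d\nu_k,\qquad\sigma_k=R_k^{-1}\nu_k|_{(u,v]}.$$

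Markov's inequality gives $N_0\le R_0\le2N_0$. Since $\nu_k([1,u])\le R_k$,

$$a_k\le u(1+|\sigma_k|),\qquad b_k\ge\frac{\int\lambda\,d\sigma_k}{1+|\sigma_k|}.\tag{3.5}$$

For $\theta_k>u$ we have $\sigma_{k+1}=\phi_k\sigma_k$, where $\phi_k=(1-\lambda/\theta_k)^2h_k^2R_k/R_{k+1}$. On $(u,v]$,

$$(1-\delta)^2\Big(1-\frac\lambda{\theta_k}\Big)^2\le\phi_k(\lambda)\le\Big(\frac{\theta_k-\lambda}{\theta_k-u}\Big)^2.\tag{3.6}$$

Moreover $\phi_k(\lambda)/\lambda$ increases on $(\theta_k,v]$, since $(\log\phi_k)'\ge2/\lambda-4\delta/v>1/\lambda$ there.

We first concentrate the upper part of the measure on a short interval.

**Lemma 3.2** *Let $B\ge\log\kappa$. Within $Z^{3.5}B$ rounds the player can win, or reach two consecutive states with*

$$\sigma((u,z])\le1,\qquad\sigma((z,v]\setminus J)\le e^{-B},\qquad Z\le\sigma(J)\le Z^{300},\tag{3.7}$$

*where $J=[(1-\delta)x,(1+\delta)x]$ for some $x\in[zZ^{0.02},v]$.*

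*Proof* Let $r_k=z\max(1,|\sigma_k|)^{1/100}$. The player takes $\theta_0=r_0=z$ and $\theta_k=\min(r_{k-1},r_k)$, and stops when (3.7) holds for two consecutive states and some $x$. We prove two estimates and then check that these shifts are allowed.

The first estimate is

$$\sigma_k((u,y])\le\max\Big(1,\frac y{1.8z}\Big)^{100}\qquad(y\le v).\tag{3.8}$$

Let $\ell_i=\log(y/\theta_i)$ if $y>1.9\theta_i$, and $\ell_i=0$ otherwise. By (3.6) and $uv\le z^2$, round $i$ multiplies the left side by at most $e^{2\ell_i}$. If all $\ell_i$ vanish, (3.8) follows from $|\sigma_0|\le1$. Otherwise take $j$ from Lemma 2.1. Either $\sigma_j$, or $\sigma_{j-1}$ with $j\ge1$, has mass at most $(\theta_j/z)^{100}$. The left side is therefore at most

$$e^{8\ell_j}(\theta_j/z)^{100}\le1.9^{-92}(y/z)^{100}\le(y/(1.8z))^{100}.$$

In particular $|\sigma_k|\le Z^{300}$ and $r_k\le v/1.8$. If $|\sigma_k|\ge Z$, at least $99\%$ of $\sigma_k$ lies above $1.7r_k$.

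The second estimate is

$$r_k\ge0.8\rho_k,\qquad\text{where }\rho_k=\max_{i\le k}r_i\ge zZ^{0.02}\qquad(k\ge1).\tag{3.9}$$

Since $b_0\ge v/Z$, we have $\sigma_0([v/(2Z),v])\ge1/(4Z)$. Hence $|\sigma_1|\ge Z^2$, which gives the bound on $\rho_k$. Now let $\rho=\rho_k=r_j$ with $j\le k$, and put $W=(\rho/z)^{100}$ and $U_i=\sigma_i((1.7\rho,v])$. Then $U_j\ge0.99W$. For $j\le i<k$ the function $\phi_i$ increases on $(1.1\rho,v]$, so $U_i\ge0.99\,\sigma_i((1.1\rho,v])$ throughout.

If $\theta_i\le0.84\rho$, then $U_{i+1}\ge U_i$ by (3.6). Otherwise $|\sigma_i|\ge0.84^{100}W$. Then (3.8) at $y=1.1\rho$ gives $U_i\ge0.9\cdot0.84^{100}W$, and so $U_{i+1}\ge0.48U_i\ge0.8^{100}W$. This proves (3.9).

By (3.5) we now have $a_k\le z/2$ and $b_k\ge1.6r_k$ for $k\ge1$. Together with the wide pair and (3.3), this shows inductively that every shift is allowed.

Suppose the player does not stop in $Z^{3.5}B$ rounds. Since $\rho_k$ is nondecreasing, there are a number $\rho$ and a stretch of $Z^{3.25}B$ rounds on which $\rho\le\rho_{k-1}\le\rho_k\le1.01\rho$. On this stretch $0.8\rho\le\theta_k\le1.01\rho$, so $\phi_k\le1-Z^{-3}$ on $(z,1.1\rho]$. Hence $\sigma_k((z,1.1\rho])\le e^{-2B}$ in its second half.

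The least median of $\sigma_k|_{(1.1\rho,v]}$ is nondecreasing on the stretch. The second half therefore contains a block of $\lceil ZB\rceil$ rounds on which this median stays in some interval $[x,(1+\delta/4)x]$ with $1.1\rho\le x\le v$. Consider

$$\frac{\sigma_k((1.1\rho,(1-\delta)x])}{\sigma_k([x,v])}\qquad\text{and}\qquad\frac{\sigma_k(((1+\delta)x,v])}{\sigma_k((1.1\rho,(1+\delta/4)x])}.$$

The first ratio is at most $1$ at the start of the block, and each round multiplies it by at most $1-\delta$. The second is at most $1$ at the end, and each round multiplies it by at least $e^{\delta/2}$. At two consecutive middle times both are below $Z^{-300}e^{-2B}$. Since $|\sigma_k|\ge0.8^{100}Z^2$, (3.7) holds there, a contradiction. □

**Lemma 3.3** *Let $S=Z^{K/3}$, and suppose that the player can always win $\mathsf G(v/S,\delta')$ in $n'$ rounds. After a wide pair with parameter $Z$, the player can win $\mathsf G(v,\delta)$ in $Z^4S^{1/2}n'$ further rounds.*

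*Proof* Put $v'=v/S$. Let $n_1$ be a sufficiently large constant multiple of $n'\log^2\kappa$, let $n=\lceil4n_1S^{1/2}\log\kappa\rceil$, and let $B$ be a sufficiently large constant multiple of $n\log^2\kappa$. The player first applies Lemma 3.2 and then proceeds in two phases.

*Removing the mass in $(v',z]$.* List the $n$ Chebyshev nodes of $[v',z]$ in decreasing order, followed by $z$. If $\sigma_{k-1}(J)$ and $\sigma_k(J)$ are both at most $Z^{300}$, use the next entry as the shift. Otherwise use $0.9x$.

A list entry multiplies $\sigma(J)$ by a factor in $[1,2S^2]$, and the shift $0.9x$ multiplies it by a factor in $[0.01,0.02]$. Hence $Z\le\sigma(J)\le2S^2Z^{300}$, and the list is exhausted in $O(n\log\kappa)$ rounds. The mass of $(z,v]\setminus J$ grows by a factor of at most $2\kappa^2$ per round, so it remains negligible by the choice of $B$.

For fixed $\lambda\in(u,z]$, the factors $|\theta-\lambda|/(\theta-u)$ along the decreasing nodes are first at most $1$ and then, possibly, larger than $1$. On $[v',z]$ their full product is at most $2e^{-n/\sqrt S}$, by the usual Chebyshev estimate. All partial products are therefore at most $1$, and $\sigma((u,z])\le1$ persists.

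Now (3.5) gives $b_{k'}\ge0.95x$ and $a_{k'}\le z$ in every round, and $a_{k'}\le v'/2$ whenever a list entry is used. So all shifts are allowed. The last two states satisfy $\nu((v',v]\setminus J)\le\kappa^{-3n_1}N_*$. This mass stays below $\kappa^{-n_1}N_*$ for $n_1$ further rounds.

*Playing on $[1,v']$.* Let $H_k=\nu_k(J)/\nu_k([1,v'])$. The player uses three moves.

(i) If $H_{k'}\le\eta$, the round is delegated.

(ii) If $\eta<H_{k'}<\eta^{-10}$, take $\theta_k=\eta x/2$. This is allowed, since $b_{k'}\ge0.9\eta x$ and $a_{k'}\le2v'\eta^{-10}$. It multiplies $H$ by a factor in $[3\eta^{-2},5\eta^{-2}]$.

(iii) If $H_{k'}\ge\eta^{-10}$, take the point of $[\tilde a,\tilde b]$ nearest to $b_{k'}$. It equals $x(1+O(\eta^{10}))$, so $H$ and $\nu(J)$ are multiplied by $O(\eta^{20})$.

At most eight moves (ii) occur in a row. At most $O(\log\kappa)$ moves (iii) occur in a row, because their bases have $\nu(J)\ge N_*/4$. Finally, suppose that round $k-1$ is not delegated, round $k$ is of type (ii), and round $k+1$ is of type (iii). Then $H_{k+1}\le25\eta^{-14}$ and $H_{k+2}=O(\eta^6)$. Either round $k+2$ is delegated, or $H_{k+3}=O(\eta^4)$ and round $k+3$ is delegated.

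Thus Lemma 3.1 applies with $t=\eta z$ and $n''=O(\log\kappa)$, and the player wins within $n_1$ rounds. The total number of rounds is $O(Z^{3.5}S^{1/2}n'\log^5\kappa)$. □

## 4 Existence of accelerated stepsizes between the two BB stepsizes

We now describe how the player acts before a wide pair appears. In Lemmas 4.1–4.3 we assume that the play has produced neither a win nor a wide pair.

### 4.1 Standard rounds and their properties

Divide $[1,\kappa]$ into the *cells* $[(1+\eta^2)^i,(1+\eta^2)^{i+1})$. There are at most $\eta^{-3}$ of them. A cell $I$ is *significant* at time $k$ if $\nu_k(I)\ge\eta^4N_k$. The other cells together have mass less than $\eta N_k$. For round $k$, let $q_k$ be the right endpoint of the highest cell that is significant at the base $k'$, and let $w_k=\tilde b/\tilde a-1$.

In a *standard round* the player finds the point $\theta^\circ$ of $[\tilde a,\tilde b]$ nearest to $q_k$. He takes a subinterval of $[\tilde a,\tilde b]$ of length $\frac12\min(\eta^2,w_k)\theta^\circ$ containing $\theta^\circ$. In it he chooses $\theta_k$ at a distance of at least one tenth of that length from the $\nu_k$-mean of every cell of positive mass. This is possible because at most three cells are nearby.

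By (3.3), a standard round satisfies

$$(1-\eta)\min(q_k,b_{k'})\le\theta_k\le(1+2\eta)q_k,\qquad b_{k'}\ge\eta^4q_k/2.\tag{4.1}$$

In particular $\nu_{k'}([1,1.5\theta_k])\ge0.3N_{k'}$. By Jensen's inequality, every cell satisfies

$$\nu_{k+1}(I)\ge10^{-3}\min(\eta^2,w_k)^2\nu_k(I).\tag{4.2}$$

For any round put $\Phi_k=\max(1,v/\theta_k)^2$, and define its *drop* by

$$\Delta_k=\log(\Phi_kN_k/N_{k+1})\in[0,104\log\kappa].$$

If $w_k\le1$, then (2.3) applied to $\tilde\nu$ gives $\int(1-\lambda/\theta_k)^2d\nu_{k'}\le4w_k\Phi_kN_{k'}$. Hence, in every case,

$$\log(1/w_k)\le\Delta_{k-1}+\Delta_k+2.\tag{4.3}$$

The *depth* of a cell $I$ is $d_k=\log(N_k/\nu_k(I))\ge0$. Suppose $I\subset[v/Y,\infty)$ with $Y\ge\kappa^\zeta$. If $\theta_k\le\frac12\inf I$, round $k$ multiplies $\nu(I)$ by at least $\Phi_k/(5Y^2)$. Otherwise $\Phi_k\le4Y^2$. It follows that

$$d_{k+1}\le d_k-\Delta_k+3\log Y\tag{4.4}$$

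if $|1-\lambda/\theta_k|\ge\eta$ on $I$, or if the round is standard with $w_k\ge1$. By (4.2) and (4.3), every standard round satisfies

$$d_{k+1}\le d_k+2(\Delta_{k-1}+\Delta_k)+3\log Y.\tag{4.5}$$

**Lemma 4.1** *Let $k\ge2$ and $D\ge\zeta\log\kappa$. If $\theta_k\le ve^{-4KD}$, then $\max(\Delta_{k-2},\Delta_{k-1},\Delta_k)\ge D$.*

*Proof* Suppose not. The inequality $N_{k+1}\le N_k(1+vb_k/\theta_k^2)$ gives $b_k\ge ve^{-D}/2$. Since $\nu_{i+1}/N_{i+1}\le e^{\Delta_i}\nu_i/N_i$, we have $b_i\ge e^{-\Delta_i}b_{i+1}$ and $a_i\le e^{\Delta_i}a_{i+1}$. As $a_{k'}\le2\theta_k$, the states $k'-1$ and $k'$ form a wide pair with $Z=2e^{3D}$, a contradiction. □

**Lemma 4.2** *Let $\kappa^\zeta\le Y\le\kappa$, and consider a run of consecutive standard rounds with $q_k\ge v/Y$.*

(a) *All its shifts are at least $v/Y^2$, and $N$ grows by a factor of at most $Y^{200}$ over any part of it.*

(b) *If it contains the rounds $i,i+1,i+2$, then $\nu_i([1,v/Y^{12K}])<\eta N_i$.*

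(c) *Its length is at most $Y^{13K}$.*

*Proof* Part (a) follows from (4.1) and Lemma 2.2.

Put $u=v/Y^{12K}$ and suppose (b) fails. For $j\in\{i,i+1,i+2\}$ we have

$$\eta N_i/2\le\nu_j([1,u])\le N_j\le Y^8N_i,$$

so $a_j\le uY^9$. Let $j$ be the base of round $i+2$. Then $b_j\ge v/Y^2$ and $e^{\Delta_{j-1}}\le Y^9$, so $b_{j-1}\ge v/Y^{11}$. This is a wide pair with $Z=Y^{11}$, a contradiction.

By (b), Lemma 2.2 applies to the restrictions to $(u,v]$, except in the last two rounds of the run. The mass would thus fall below $N_*/2$ after $O(Y^{12K}\log\kappa)$ rounds. This proves (c). □

### 4.2 The mass of a spectral band

The next lemma is the main estimate. It says that the mass near a once significant cell cannot fade away gradually. It can only be pushed down by two consecutive shifts, and every later large drop brings it back up.

Let $L=C_0K^2$. Here $C_0$, and $C_1$ below, are sufficiently large absolute constants.

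**Lemma 4.3** *Let $Z\ge\kappa^\zeta$, $X=Z^{L+1}\le v$ and $D\ge C_1\log X$, and put*

$$\Gamma=[v/Z^L,v/Z],\qquad\Gamma^+=[v/X,v/Z^{1/2}].$$

*Let $2\le k_0\le T\le\kappa^2$. Suppose that a cell meeting $\Gamma$ is significant at time $k_0$, and that every round in $[k_0,T)$ is standard or has $\max(\theta_k,q_k)\le v/X$. Then there are $j\in[k_0,T]$ and a cell $I\subset[2v/X,v/(2Z^{1/2})]$ whose depth satisfies*

$$d_T\le C_1\log X+e_j+e_{j+1}-\frac12\sum_{\substack{j+2\le k<T\\ \Delta_k\ge D}}\Delta_k.\tag{4.6}$$

*Here $e_k=2(\Delta_{k-1}+\Delta_k)$ if $k<T$ and $\theta_k\in\Gamma^+$, and $e_k=0$ otherwise.*

*Proof* For $0\le s\le\frac13\log Z$, let $[l(s),r(s))$ be the union of the cells meeting $[e^{-s}v/Z^L,e^sv/Z]$. Let $j(s)$ be the last time in $[k_0,T]$ at which one of these cells is significant. Every round in $[j(s)+2,T)$ is either *low*, meaning $q_k\le l(s)$, or *high*, meaning $q_k>r(s)$. High rounds are standard. Let $\tau(s)$ be the number of low rounds in this range. It is nonincreasing in $s$.

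Call a high round a *tie* if $\nu_{k'}([1,v/Z^{12K}])\ge\eta N_{k'}$. A tie has $w_k\ge1$. By Lemma 4.2(b), a tie $k$ which is not near an end of the range has a low round among $k-1,\dots,k+2$. So there are at most $4\tau(s)+3$ ties. Every other high round satisfies

$$\nu_{k'}([1,r(s)))<2\eta N_{k'},\qquad\theta_k\ge(1-3\eta)r(s).\tag{4.7}$$

*Choice of $s$.* Since $\tau(0)\le\kappa^2$, the pigeonhole principle gives $s_0\le\frac13\log Z-3$ with

$$\tau:=\tau(s_0)+1\le e^{30/\zeta}\big(\tau(s_0+3)+1\big).\tag{4.8}$$

Let $r_0=r(s_0)$. We claim that only $O(\tau\log\kappa)$ rounds in $[j(s_0)+2,T)$ have their shift in $[0.99r_0,1.1r_0]$. Indeed, low rounds and ties multiply $\nu([r_0,1.7r_0])$ by at most $\kappa^2$, and the other rounds do not increase it. Those others whose shift lies in the stated interval multiply it by at most $0.6$, while at their bases it is at least $N_*/8$. The claim follows.

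Call a round in $[j(s)+2,T)$ an *edge round* if its shift is within a factor $e^{40\eta}$ of $l(s)$ or $r(s)$. Let $s$ run through $[s_0,s_0+0.05]$ in steps of $100\eta$. The corresponding ranges of shifts are disjoint, so some $s$ has only $O(\eta\tau\log\kappa)$ edge rounds. Fix this $s$, write $l,r,j$ for $l(s),r(s),j(s)$, and let $I\subset[l,r)$ be significant at time $j$.

By (4.4) and (4.5), the depth of $I$ at time $\min(j+2,T)$ is at most $O(\log X)+e_j+e_{j+1}$. We may therefore assume $j+2<T$. From round $j+2$ on, (4.4) holds in every round which is not an edge round. Each edge round will be charged $O(\log\kappa)$, which covers both (4.5) and the missing term $-\Delta_k$. Since $\eta\le(\log\kappa)^{-3}$, (4.8) shows that these charges total

$$o(1)\big(\tau(s_0+3)+1\big)\qquad(\kappa\to\infty).\tag{4.9}$$

*Case 1: $I\subset[v/Z^{14K},\infty)$.* Let $D_0=L\log Z/(5K)$, and let $n$ count the rounds in $[j+2,T)$ with $\Delta_k\ge D_0$. Lemma 4.1 gives $\tau(s)\le3n+2$. Mark these $n$ rounds, the low rounds, the ties and the edge rounds. Apart from edge rounds, $O(n+1)$ rounds are marked.

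We show that a run of unmarked rounds increases the depth by $O(K\log Z)$ at most. Its shifts satisfy $\theta_k\ge e^{40\eta}r$, and each of its rounds multiplies $\nu(I)$ by at least $(1-r/\theta_k)^2h_k(r)^2$. Divide $\nu_k|_{[r,v]}$ by the accumulated product of these numbers and pass to the variable $\lambda-r$. The resulting measures obey the recursion of Lemma 2.2 with the shifts $\theta_k-r\ge\eta r$.

To check its hypothesis, let $b^+$ be the mean of $\nu_{k'}|_{[r,v]}$. By (4.1) and (4.7),

$$\min(q_k,b^+)-r\le(1+4\eta)\theta_k-r\le1.11(\theta_k-r).$$

So the hypothesis holds with $c=1/5$, and the normalized mass grows by at most $(Z/\eta)^{100}$. At the base of the last round of the run we have $N\le2\nu([r,v])$. At most two rounds remain after that base, and (4.4) applies to them, as it does to a run of length one. This proves the bound for a run.

Summing over the runs and the marked rounds, and using (4.9), we obtain

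$$d_T\le d_{j+2}+O\big(K(n+1)\log Z\big)-\sum_{\substack{j+2\le k<T\\ \Delta_k\ge D_0}}\Delta_k.$$

For large $C_0$ the middle term is at most $(n+1)D_0/2$. Since $D_0\le\log X\le D$, (4.6) follows.

*Case 2: $I\subset[1,2v/Z^{14K}]$.* Remove from $[j+2,T)$ the edge rounds and the rounds with $\Delta_k\ge D$. Cut what remains also at the time $j(s_0+3)+2$, and call the pieces after this time *late*. We claim that a piece $[k_1,k_2)$ containing $n$ low rounds satisfies

$$d_{k_2}\le d_{k_1}+O(\log X)+\frac nZ-\begin{cases}n,&\text{if the piece is late},\\0,&\text{otherwise}.\end{cases}\tag{4.10}$$

By Lemma 4.2(a) and (c), the high rounds and all factors $h_k$ of the piece together multiply $\nu(I)$ by at least $e^{-(n+1)/Z}$. A run of high rounds thus increases the depth by $O(\log Z)$. Together with (4.4), this proves (4.10) for $n\le1$.

For $n\ge2$, let $i$ be the base of the last low round. The same argument gives $d_{k_2}\le d_i+O(\log X)$. Let $Q$ be the product of $(l/\theta_k-1)^2$ over the low rounds in $[k_1,i)$. Then

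$$\nu_i(I)\ge Qe^{-(n+1)/Z}\nu_{k_1}(I),\qquad N_i\le2\nu_i([1,l)).$$

To bound $\nu_i([1,l))$, take the states at the low rounds of the piece and restrict them to $[1,l)$. Divide them by the accumulated products of $(l/\theta_k-1)^2$ and pass to the variable $l-\lambda$. The resulting measures obey the recursion of Lemma 2.2 with the shifts $l-\theta_k\in[\eta l,l]$.

Its hypothesis holds with $c=\eta^4/2$. In a standard low round, the highest significant cell lies above $(1-3\eta)\theta_k\ge l-1.5(l-\theta_k)$. In any other low round, $1.5(l-\theta_k)\ge l$. If the base is a high round, its restricted state differs from the next one by a factor of at most $2$. Therefore

$$\nu_i([1,l))\le e^{O(\log^2\eta)}QN_{k_1}\le XQN_{k_1}.$$

This proves (4.10) for a piece which is not late.

In a late piece every low round has $\max(q_k,\theta_k)\le l/18$. It multiplies $\nu([1,l/18])$ by at most $17^{-2}(l/\theta_k-1)^2$. Hence $N_i\le2\cdot17^{-2(n-2)}QN_{k_1}$, and (4.10) follows in this case too.

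Now sum (4.10), and use (4.4) for the removed rounds which are not edge rounds. For large $C_1$, half of each drop $\Delta_k\ge D$ pays for the terms $O(\log X)$ of that round and of one piece. The late low rounds contribute $-\tau(s_0+3)$, up to one unit per removed round. By (4.8) this absorbs $\tau/Z$ and (4.9), up to an additive constant. This proves (4.6). □

### 4.3 The existence theorem

**Theorem 4.1** *For every $\gamma\in(0,0.01]$ there is $\kappa_0$ with the following property. Let $\kappa\ge\kappa_0$, let the spectrum of $A$ lie in $[1,\kappa]$, and let $g_0$ and $\theta_0\in[1,\kappa]$ be arbitrary. Then there are admissible stepsizes such that $\|g_k\|^2\le\kappa^{-300}\|g_0\|^2$ for some $k\le\kappa^{1/2+3\gamma}$.*

*Proof* Put

$$D=\frac{\gamma\log\kappa}{1000K^2},\qquad m=\Big\lceil5+\frac{4000\log\kappa}D\Big\rceil,\qquad Z_i=\kappa^{\zeta(2L+4)^{i-1}}\quad(1\le i\le m).$$

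The number $m$ depends only on $\gamma$. Choose $\zeta=\zeta(\gamma)$ so that $C_1\log Z_m^{L+1}\le D$. The bands $\Gamma_i^+$ of Lemma 4.3 belonging to the numbers $Z_i$ are pairwise disjoint.

Let $\mathcal N(v)=\kappa^\gamma v^{1/2+\gamma}$, $\delta_0=(\log\kappa)^{-2}$ and $\delta_n=(\delta_{n-1}/\log\kappa)^{10}$. We prove by induction on $n\le\lceil1/\zeta\rceil$ that the player can win $\mathsf G(v,\delta_n)$ in $\mathcal N(v)$ rounds whenever $v\le\kappa^{\gamma+n\zeta}$. For $v\le\kappa^\gamma$ this follows from (3.4). So let $v>\kappa^\gamma$, and use (3.1) with $\delta'=\delta_{n-1}$.

As soon as a wide pair appears, the player uses Lemma 3.3. He then wins within

$$Z^4S^{1/2}\mathcal N(v/S)=Z^{4-K\gamma/3}\mathcal N(v)\le\mathcal N(v)/2$$

further rounds. It suffices to force a win or a wide pair within $\mathcal N(v)/2$ rounds. Suppose neither occurs under the following strategy.

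Round 1 is standard. The player then passes through stages $i=1,\dots,m$. Stage $i$ ends, possibly at once, when a cell meeting $\Gamma_i$ is significant in the current state. If the stage is not empty, its first round is standard. A later round of the stage is delegated, with $v'=v/Z_i^L$, if $q_k\le v'$. Otherwise $q_k>v/Z_i$, and the round is standard.

By Lemmas 4.2 and 3.1, stage $i$ lasts at most

$$O\big(Z_i^{13K}\mathcal N(v/Z_i^L)\log\kappa\big)\le\mathcal N(v)/Z_i$$

rounds. After stage $m$ all rounds are standard. Apply Lemma 4.2(c) with $Y=2e^{40KD}$, and then Lemma 4.1. They show that one of the next $\kappa^\gamma$ rounds, say round $T$, has $\Delta_T\ge10D$. All of this happens within $\mathcal N(v)/2$ rounds.

Lemma 4.3 applies to each $\Gamma_i$, with $k_0$ the end of stage $i$. At least $m-1$ of the bands $\Gamma_i^+$ do not contain $\theta_T$. For each of them, (4.4) and $d_{T+1}\ge0$ give $d_T\ge9D$. By (4.6), $e_j+e_{j+1}\ge8D$. Hence there is a round $k_i\in\{j,j+1\}$ with

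$$k_i<T,\qquad\theta_{k_i}\in\Gamma_i^+,\qquad\max(\Delta_{k_i-1},\Delta_{k_i})\ge D.$$

These rounds are distinct, because the bands are disjoint. Take the band with the smallest $k_i$. The other bands supply at least $(m-4)/2$ terms to its sum in (4.6). Therefore

$$0\le d_T\le D+832\log\kappa-(m-4)D/4<0.$$

This contradiction completes the induction.

Finally take $v=\kappa$ and the opponent corresponding to the actual iteration. Each win halves $g^TAg$ in at most $\kappa^{1/2+2\gamma}$ steps. Repeating this $O(\log\kappa)$ times, each new game starting with an admissible shift, proves the theorem. □

## 5 The planned adaptive BB method and its complexity

Theorem 4.1 uses the spectral measure, which a gradient method does not know. We remove this dependence by first taking steps which make the gradients almost linearly dependent. After that, the past stepsizes determine the near future to high accuracy.

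Number the iterates from the start of the current exploration (Step 2 below), and normalize $|\mu_0|=1$. Let $p_k=\prod_{j<k}(1-\lambda/\theta_j)$, so that $\mu_k=p_k^2\mu_0$. We have

$$|\mu_{j+1}|=|\mu_j|\big(1-2a_j/\theta_j+a_jb_j/\theta_j^2\big),\qquad\int\lambda\,d\mu_j=a_j|\mu_j|.$$

The polynomials $p_j^2$ and $\lambda p_j^2$ have degrees $2j$ and $2j+1$. Hence the stepsizes and BB stepsizes known at iteration $k$ determine the moments of $\mu_0$ up to order $2k$. In particular they determine

$$\chi_k=\frac{\operatorname{dist}(g_k,\operatorname{span}\{g_0,\dots,g_{k-1}\})}{\|g_0\|}=\frac{\|\pi_k\|_{L^2(\mu_0)}}{\theta_0\cdots\theta_{k-1}},$$

where $\pi_k$ is the monic orthogonal polynomial of degree $k$. If $\chi_{k-1}>0$, they also determine the $k$-point Gauss rule $\hat\mu$. This is a positive measure on the zeros of $\pi_k$, which lie in $[1,\kappa]$, and it has the same moments as $\mu_0$ up to order $2k-1$ [17].

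The method uses two constants $0<\beta'<\beta$ which depend only on $\gamma$ and are fixed in the proof of Lemma 5.1. The intervals $[(1+\beta)^i,(1+\beta)^i(1+\beta')]$, $i\in\mathbb Z$, are called *windows*. An *exploring shift* is drawn uniformly from the lowest window contained in $[a_{k-1},b_{k-1}]$ if $b_{k-1}/a_{k-1}\ge(1+\beta)^2$. Otherwise it is drawn uniformly from $[a_{k-1},b_{k-1}]$. The scaling of $A$ in the analysis multiplies all windows by one constant, which does not affect the proofs.

**Planned adaptive BB method (PABB)**

**Step 0** Given $x_0$, $\alpha_0>0$ and $\gamma\in(0,0.01]$, compute $x_1=x_0-\alpha_0g_0$.

**Step 1** Record the current gradient norm, and stop if it is zero. Set $n=2$. Return to this step as soon as the gradient norm falls to half the recorded value.

**Step 2** Renumber the current iterate as $0$. Take exploring shifts until $\chi_k\le\exp(-n\log^2n)$. If this has not happened by $k=\lceil n^{1+20\gamma}\rceil$, go to Step 5.

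**Step 3** Form the Gauss rule $\hat\mu$. Put $\hat\mu_k=p_k^2\hat\mu$, $\hat\theta_k=a_{k-1}$ and $\hat\mu_{j+1}=(1-\lambda/\hat\theta_j)^2\hat\mu_j$. Choose shifts $\hat\theta_{k+1},\dots,\hat\theta_{k+n-1}$, admissible for these model measures, which minimize $\min_{k\le j\le k+n}|\hat\mu_j|$.

**Step 4** For $j=k,\dots,k+n-1$, take as $\theta_j$ the point of $[a_{j-1},b_{j-1}]$ nearest to $\hat\theta_j$.

**Step 5** Replace $n$ by $2n$ and go to Step 2.

Step 3 involves only scalars. If a model measure vanishes, any shift between the extreme Gauss nodes counts as admissible, so the minimum exists by compactness. All stepsizes of the method are admissible.

In the next two lemmas we define $\kappa$ by $n=\kappa^{1/2+3\gamma}$, and we assume that $\kappa\ge\kappa(A)$ and that $\kappa$ is sufficiently large. The constants $c,C>0$ may depend on $\gamma$.

We need the following facts from potential theory [18]. Let $F$ be a finite union of nondegenerate compact real intervals, with equilibrium probability measure $\omega$. Its Green function

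$$U(z)=\int\log|z-x|\,d\omega(x)-\log\operatorname{cap}F$$

is nonnegative, vanishes on $F$, and is harmonic off $F$. It decreases when $F$ is enlarged. At interior points of $F$ the density of $\omega$ is $\pi^{-1}\lim_{y\downarrow0}U(x+\mathrm iy)/y$. A polynomial $Q$ of degree $s$ satisfies the Bernstein–Walsh inequality $\log|Q|\le\max_F\log|Q|+sU$.

**Lemma 5.1** *Suppose that only exploring shifts are taken. With probability at least $1-2/\kappa$, some $k\le n^{1+20\gamma}$ satisfies $|\mu_k|\le\kappa^{-101}$ or $\chi_k\le\exp(-n\log^2n)$.*

*Proof* Put

$$s'=\lceil n\kappa^{3\gamma}\rceil,\quad M=\lceil\kappa^{3\gamma}\rceil,\quad s=Ms',\quad\psi=\kappa^{-2.5\gamma},\quad H=\psi s,\quad\varrho=\kappa^{-206}.$$

Split the iterations $1,\dots,M^2s'$ into blocks of length $s'$. Note that $M^2s'+1\le\min(\kappa,n^{1+20\gamma})$. A *period* consists of $M$ consecutive blocks.

For a period starting at $j_0$, let $E(\lambda)$ be the sum of $\log^+(\varrho/|\lambda-\theta_j|)$ over its iterations with $b_{j-1}/a_{j-1}-1\ge\kappa^{-204}$. Given the past, each such shift is uniform on an interval of length at least $\kappa^{-204}$. Its factor in $e^{E(\lambda)/2}$ therefore has conditional expectation at most $1+2\kappa^{-2}$. By Markov's inequality and a union bound, with probability at least $1-2/\kappa$ all periods satisfy

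$$\int e^{E/2}d\mu_{j_0}\le\kappa^2|\mu_{j_0}|\le\kappa^{102}.\tag{5.1}$$

Assume this, and assume that $|\mu_k|>\kappa^{-101}$ throughout. By (2.3) and (2.4), no iteration is then omitted from $E$.

Some period has $\Lambda\ge\bar\Lambda-\psi$, where $\Lambda$ and $\bar\Lambda$ are the means of $\log\theta_j$ over its first block and over the whole period. Otherwise we could pass $M$ times to a later block whose mean is larger by $\psi$, although $M\psi>\log\kappa$. Fix such a period, and let $Q=\prod(1-\lambda/\theta_j)$ over its iterations.

*A window on which $Q$ is small.* Let $m(x)$ count the shifts of the period which are at most $x$. Let $t$ maximize $m(x)x^{-\gamma}$, and put $m=m(t)$. Then $m\ge s\kappa^{-\gamma}$, at least $m/2$ shifts lie in $(2^{-1/\gamma}t,t]$, and

$$\sum_j\log^+(2t/\theta_j)=\int_0^{2t}\frac{m(x)}x\,dx\le\frac{2m}\gamma.\tag{5.2}$$

Let $W_j=\mu_j([1,2t])$. Step $j$ multiplies $W$ by at most $\max(1,2t/\theta_j)^2$. If $\theta_j\le t$ is not drawn from a window, then $|\mu_{j-1}|\le2W_{j-1}$, and (2.3) gives

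$$W_{j+1}\le6\beta\max(1,2t/\theta_{j-1})^2W_{j-1}.$$

Suppose there were $m/4$ such steps. Using every second one, we would find a state of mass at most $2\kappa^{100}e^{4m/\gamma}(6\beta)^{m/9}$. Fix $\beta$ with $e^{4/\gamma}(6\beta)^{1/9}\le e^{-1}$. This mass is then below $\kappa^{-101}$, a contradiction.

So at least $m/4$ shifts in $(2^{-1/\gamma}t,t]$ are drawn from windows. One window $V\subset[ct,2t]$ contains $cm$ of them, with $c$ independent of $\beta'$. By (5.2), $\log|Q|\le cm\log\beta'+2m/\gamma$ on $V$. Fix $\beta'$ so that this bound is at most $-m$.

*A set of small capacity.* The function $\Psi=\sum_j\log(\max(|\lambda-\theta_j|,\varrho)/\theta_j)$ is $(s/\varrho)$-Lipschitz, and it equals $\log|Q|+E$ away from the shifts. Let $F$ be the union of $V$ and the intervals of radius $\varrho/s$ around those atoms of $\mu_{j_0}$ at which $\Psi\le H$. Then $\log|Q|\le H+1$ on $F$. From (5.1) and $\int Q^2d\mu_{j_0}\le\kappa^{100}$ we obtain

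$$\mu_{j_0}(\mathbb R\setminus F)\le2\kappa^{102}e^{-H/4}.\tag{5.3}$$

We have $\log|Q(\mathrm it)|\ge\frac m2\log2$ and $H+1\le m/10$. The Bernstein–Walsh inequality gives $U(\mathrm it)\ge m/(5s)$. By the Poisson representation of a positive harmonic function in the upper half-plane,

$$U(x+\mathrm iy)\ge\frac y{9t}U(\mathrm it)\qquad(|x|\le2t,\ 0<y\le t).$$

Hence $\omega(V)\ge cm/s$, with a new constant $c$. Since $U(\theta_j)\ge0$,

$$s(\log\operatorname{cap}F-\bar\Lambda)\le\int\log|Q|\,d\omega\le H+1-cm^2/s.$$

As $(m/s)^2\ge\kappa^{-2\gamma}$, it follows that $\log\operatorname{cap}F\le\Lambda-\psi$.

*A small monic polynomial.* Let $R$ be the monic polynomial of degree $s'$ whose zeros are the $(i-\frac12)/s'$-quantiles of $\omega$. Let $\lambda\in F$ and $y=\kappa^{-300}$. The function $x\mapsto\log|\lambda+\mathrm iy-x|$ has variation at most $C\log\kappa$ on $[0,2\kappa]$. Comparing its sum over the quantiles with its integral gives

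$$\log|R(\lambda)|\le s'\big(\log\operatorname{cap}F+U(\lambda+\mathrm iy)\big)+C\log\kappa.$$

The point $\lambda$ lies in a subinterval of $F$ of length at least $\varrho/s$. Comparison with the Green function of this interval gives $U(\lambda+\mathrm iy)\le C\sqrt{ys/\varrho}\le1/s'$. On all of $[1,\kappa]$ we have $|R|\le(2\kappa)^{s'}$.

Up to sign, $e^{-s'\Lambda}Rp_{j_0}$ has the same leading term as $p_{j_0+s'}$. By (5.3),

$$\chi_{j_0+s'}^2\le e^{-2s'\Lambda}\int R^2d\mu_{j_0}\le\kappa^Ce^{-2s'\psi}+2\kappa^{102}(2\kappa)^{2s'}e^{-H/4}.$$

Since $s'\psi\ge n\kappa^{\gamma/2}$ and $H\ge s'\kappa^{\gamma/2}$, the right side is below $\exp(-2n\log^2n)$. □

**Lemma 5.2** *If Steps 3 and 4 are carried out, then $|\mu_j|\le\kappa^{-101}$ for some $j\le k+n$.*

*Proof* For $i\le2n+2$ write $\lambda^ip_k^2=\pi_k^2S+R$ with $\deg R<2k$. The Gauss rule integrates $R$ exactly and is supported on the zeros of $\pi_k$. Therefore

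$$\int\lambda^i\,d(\mu_k-\hat\mu_k)=\int\pi_k^2S\,d\mu_0.$$

The polynomial $S$ is the polynomial part of $\lambda^ip_k^2/\pi_k^2$. Cauchy's formula on the circle $|z|=4k\kappa$ gives $|S|\le8(4k\kappa)^i(\theta_0\cdots\theta_{k-1})^{-2}$ on $[1,\kappa]$. Put

$$\epsilon_i=\max_{0\le l\le2(n-i)+2}\Big|\int(\lambda/\kappa)^l\,d(\mu_{k+i}-\hat\mu_{k+i})\Big|.$$

We have shown that $\epsilon_0\le\kappa^{Cn}\chi_k^2\le\kappa^{Cn}\exp(-2n\log^2n)$.

Suppose that all true masses lie in $(\kappa^{-101},\kappa^{100}]$. The endpoints of the BB interval are quotients of moments of orders $0$, $1$ and $2$. As long as $\epsilon_{i-1}\le\kappa^{-200}$, the true and the model endpoints therefore differ by at most $\kappa^C\epsilon_{i-1}$. The same bound then holds for $|\theta_{k+i}-\hat\theta_{k+i}|$. Hence

$$\epsilon_{i+1}\le\kappa^C(\epsilon_i+\epsilon_{i-1}),\qquad\epsilon_{-1}=0.$$

Since $\log n\ge\frac12\log\kappa$, induction gives $\epsilon_i\le\kappa^{-200}$ for all $i\le n$. By Theorem 4.1, applied to $\hat\mu_k$, the plan reaches a model mass of at most $2\kappa^{-200}$. The corresponding true mass is below $\kappa^{-101}$, a contradiction. □

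**Theorem 5.1** *Let $\gamma\in(0,0.01]$, and apply the PABB method in exact arithmetic to (2.1), with any $x_0$ and any $\alpha_0>0$. Then $\alpha_k^{BB_2}\le\alpha_k\le\alpha_k^{BB_1}$ for all $k\ge1$. For every $\varepsilon\in(0,1)$, the expected number of iterations until $\|g_k\|\le\varepsilon\|g_1\|$ is at most*

$$C_\gamma\,\kappa(A)^{1/2+14\gamma}\log(2/\varepsilon),$$

*where $C_\gamma$ depends only on $\gamma$. Here the iterates carry their original numbering.*

*Proof* One pass through Steps 2–5 takes at most $3n^{1+20\gamma}$ iterations. Lemmas 5.1 and 5.2 apply as soon as $n\ge n_0=C\kappa(A)^{1/2+3\gamma}$. Such a pass reduces $\|g\|^2$ by the factor $\kappa^{-101}$ with conditional probability at least $0.9$, unless the method has returned to Step 1 earlier. By (2.4), the preceding passes have increased $\|g\|^2$ by at most $\kappa^{100}$. So this reduction halves the recorded norm.

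Since $0.1\cdot2^{1+20\gamma}<1$, the expected number of iterations between two visits to Step 1 is at most $Cn_0^{1+20\gamma}$. Moreover $(\frac12+3\gamma)(1+20\gamma)\le\frac12+14\gamma$. After $\lceil\log_2(1/\varepsilon)\rceil$ returns to Step 1 the required accuracy is reached. □

*Remark* The exponent $1/2$ cannot be lowered, by the following classical argument. Let the eigenvalues $\lambda_0,\dots,\lambda_k$ be the extremal points of the Chebyshev polynomial of degree $k$ on $[1,\kappa]$, and let $\ell_i$ be their Lagrange polynomials. Let $g$ have the components $|\ell_i(0)|^{1/2}$. Interpolating that Chebyshev polynomial at $0$ gives $\|g\|^2\le\big(\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\big)^k$. Every polynomial $p$ of degree at most $k$ with $p(0)=1$ satisfies

$$1=\sum_i\ell_i(0)p(\lambda_i)\le\|g\|\,\|p(A)g\|.$$

Hence no $k$ stepsizes reduce $\|g\|$ by a factor below $\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^k$.

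## 7 Conclusion and discussion

We have shown that confining the stepsize to the BB interval does not change the optimal complexity exponent for strictly convex quadratic minimization. Each endpoint, used alone, has worst-case exponent $1$ [5]. A randomized adaptive choice, based only on previous stepsizes and BB stepsizes, comes arbitrarily close to the exponent $1/2$. At the level of exponents, this determines how much can be gained on quadratics from the adaptive selection proposed in [8].

The PABB method is not meant for computation, and we report no numerical experiments. Its constants are very large, its memory is unbounded, and it relies on exact arithmetic. The cost of the planning step is not counted. It remains open whether the bound $O(\sqrt\kappa\log(2/\varepsilon))$ itself is attainable, and whether the exponent $1/2$ can be approached by a deterministic rule or by a rule with bounded memory.
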